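# Stable Random Normalization of Unordered Inputs: The Optimal Stretch in High-Dimensional ℓ₁ Is Θ(log² n)

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recursive neural network can be made independent of the order of the $n$ children of a node by replicating its hidden units $n!$ times, or by *normalizing* the input, i.e., listing the children in a canonical order. Normalization avoids the replication, but every deterministic rule is discontinuous for vectors of dimension $m\ge2$. We show that a rule drawn at random, once and independently of the data, can be stable. On any bounded subset of $\ell_p^m$, $1\le p\le2$, the expected distance between two normalized lists is $O(\log^2n)$ times the matching distance between the inputs, regardless of $m$. For $p=1$ and $m\ge400\log_2n$, this order is optimal. For equidistant labels from an alphabet of at least $3n$ symbols, the optimal factor is $\Theta(\log n)$. The construction also yields normalizations, stable in expectation, for trees of bounded height and for finite groups of isometries.**

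***Index Terms*—Canonicalization, history independence, noise stability, permutation invariance, recursive neural networks.**

## I. Introduction

Recursive neural networks [2] read the children of each node in a given order, although in many domains this order has no meaning. Bianchini, Gori, and Scarselli [1] discuss two remedies. The first is a weight sharing scheme that multiplies the number of hidden units by the factorial of the outdegree. The second is to normalize the graph, for instance by sorting the children. They prefer the first, despite its cost, because a little noise can completely change the normalized graph. This leaves a basic question: how stable can a normalization be?

Under the name of canonicalization, the second remedy is now a standard tool [3], and the objection in [1] has become a theorem. Dym, Lawrence, and Siegel [4] proved that no continuous rule orders two or more vectors of dimension at least two. They recover continuity by averaging over a weighted family of orderings. Later work studies the effect of the discontinuities on generalization [5], and proves local Lipschitz bounds that hold almost everywhere, with constants that depend on the input [6].

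Two other lines of research are close to our problem. The first embeds the matching distance into $L_1$. Andoni, Indyk, and Krauthgamer [7] obtained distortion $O(\log n\log(m\Phi))$, where $\Phi$ is the aspect ratio, and data-dependent improvements appear in [8], [9]. These embeddings return large histograms, whereas a normalization must return the input vectors themselves. The lower bound $\Omega(\log n)$ of Khot and Naor [10] applies to both. The second line studies history-independent storage [11], where a set of symbols determines its own layout in an array. In a full array, a replacement can be handled with $O(\log n)$ expected moves [12], and Kuszmaul [13] proved this optimal up to doubly logarithmic factors. That setting has no notion of a small perturbation.

In this paper, we construct a random rule that orders $n$ vectors from a bounded subset of $\ell_p^m$, $1\le p\le2$, and amplifies any fixed perturbation by an expected factor $O(\log^2n)$. Each draw of the rule is exactly permutation invariant, so no averaging is needed. We then prove a matching lower bound in $\ell_1^m$ for $m\ge400\log_2n$, which holds for all random rules. Its combinatorial core also gives the tight bound $\Omega(\log n)$ for symbols, which to our knowledge is new even for history-independent storage.

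Section II fixes the notation, and Section III recalls the two ways of obtaining invariance. Section IV describes the rule and states the results. Section V concludes, and the Appendix contains the proofs.

## II. Notation

The maximal outdegree, called $o$ in [1], is denoted by $n\ge2$. We write $\log$ for $\log_2$ and set $H_N=1+1/2+\dots+1/N$, so that $H_N\le\log(2N)$.

Let $K$ be a subset of $\ell_p^m=(\mathbb R^m,\|\cdot\|_p)$. The distance between two lists of points of the same length is
$$|x-y|=\sum_s\|x_s-y_s\|_p .$$
For multisets $A,B$ of $n$ points, the *matching distance* $d(A,B)$ is the minimum of $|x-y|$ over all listings $x$ of $A$ and $y$ of $B$.

A *normalization* on $K$ is a map $\nu$ that assigns to each multiset of $n$ points of $K$ one of its listings. A *random normalization* is a normalization that depends on a random *seed*, with the same seed used for all inputs. Its *stretch* is the least $D$ such that
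$$\mathbb E\,|\nu(A)-\nu(B)|\le D\,d(A,B)\quad\text{for all }A,B. \tag{1}$$
Since $|\nu(A)-\nu(B)|\ge d(A,B)$, we have $D\ge1$ whenever $K$ has at least two points.

We also consider trees of outdegree at most $n$ and height at most $h$, with nonzero labels in $\mathbb R^m$. A positional tree is viewed as a vector with one block for each possible node, absent nodes being zero. For unordered trees, $d(T,T')$ is the least $\ell_1$ distance between positional versions of $T$ and $T'$. Thus
$$d(T,T')=\|\mathbf U-\mathbf U'\|_1+\min_\pi\sum_{i=1}^n d(T_i,T'_{\pi(i)}), \tag{2}$$
where $\mathbf U,\mathbf U'$ are the root labels and the lists of subtrees are padded with empty trees. This is the tree distance of [14] with unit weights. As in [1], a directed acyclic graph with a supersource is processed through its output-equivalent tree.

## III. Weight Sharing and Normalization

A recursive network computes the state of a node from its label and the states of its children,
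$$\mathbf X_v=f(\mathbf X_{v_1},\dots,\mathbf X_{v_n},\mathbf U_v).$$
The architecture of [1] sums $f$ over the $n!$ orders of the children. A normalization instead replaces $f$ with
$$f_\nu(A,\mathbf U)=f(\nu(A),\mathbf U), \tag{3}$$
where $A$ is the multiset of the children's states. Both transitions are permutation invariant, and (3) uses a single copy of $f$. However, the usual choices of $\nu$ are unstable.

*Example 1:* In $\ell_1^2$, the sets $\{(0,1),(\eta,0)\}$ and $\{(\eta,1),(0,0)\}$ are at distance at most $2\eta$. Their lexicographic listings are at distance 2 for every $\eta>0$.

*Example 2:* Randomizing the sorting key is not enough. Suppose that $K$ contains $n+1$ equidistant points and that $\nu$ sorts by a random total order on $K$. Omitting the point of rank $i$, or the point of rank $j$, gives two lists that differ in $|i-j|$ positions. The mean of $|i-j|$ over distinct pairs is $(n+2)/3$, so the stretch is at least $(n+2)/3$. This covers sorting along a random direction or along a randomly placed space-filling curve.

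## IV. Stable Random Normalization

### A. A Rule for Ordering the Children

The rule uses random tables and random nested partitions.

*Tables.* Give an independent priority, uniform in $[0,1]$, to each pair formed by a position $s\ge1$ and a *token*. For a set $\mathcal T$ of $N$ tokens, the list $\mathrm{tab}(\mathcal T)$ is filled in the order $s=1,\dots,N$. Position $s$ receives the unused token with the least priority for $s$. This is a history-independent table in the spirit of [11], [12].

*Partitions.* After a translation and a scaling, assume that $K\subseteq[0,1]^m$. A *cut* $(l,\theta)\in\{1,\dots,m\}\times[0,1]$ separates the points whose $l$th coordinate is at most $\theta$ from the others. Let $\mu$ be the product of counting measure and Lebesgue measure. The cuts that separate $a$ from $b$ have measure $\|a-b\|_1$.

Cuts arrive in time as a Poisson process of intensity $\mu\times dt$. A *cell* at time $t$ is a maximal set of points not separated by the cuts that have arrived. Draw $\xi$ uniformly in $[0,1)$, independently of the cuts, and put
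$$t_0=0,\qquad t_j=2^{j-1+\xi}/m\quad(j\ge1).$$
The cells at time $t_j$ have *level* $j$. Each level has its own independent priorities, which define a table $\mathrm{tab}_j$. We write $A_P$ for the part of a multiset $A$ that lies in a cell $P$.

*The rule.* Let $A$ be contained in a cell of level $j$. If $A$ is empty or all its points coincide, $\nu_j(A)$ is its only listing. Otherwise:

1. For each cell $P$ of level $j+1$, create the tokens $(P,1),\dots,(P,|A_P|)$.
2. List these tokens using $\mathrm{tab}_j$.
3. Replace each token $(P,i)$ with the $i$th entry of $\nu_{j+1}(A_P)$.

Set $\nu=\nu_0$. Almost surely the cuts are dense in every coordinate, and then the recursion ends for every input.

*Remark 1:* A table sees only the number of points in each subcell. A point that moves inside its subcell therefore leaves that table unchanged. Conversely, a change in a table does not alter the lists computed below it. For this reason, the costs of the levels add up and do not multiply.

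### B. Theoretical Results

Put $D_n=9\log^2(2n)$.

*Theorem 1:* For every $m$ and every bounded $K\subset\ell_1^m$, the above rule has stretch at most $D_n$. For $1<p\le2$, every bounded $K\subset\ell_p^m$ has a random normalization of stretch at most $2D_n$.

One logarithm comes from the tables and the other from the partitions. The next theorem shows that, in $\ell_1$, both are unavoidable.

*Theorem 2:* There is an absolute constant $c>0$ with the following property. If $1\le p<\infty$ and $m\ge400\log n$, then every random normalization on $\{-1,1\}^m\subset\ell_p^m$ has stretch at least $c(\log n)^{1+1/p}$. In particular, for $p=1$ the optimal stretch is $\Theta(\log^2n)$.

For symbolic labels, such as one-hot vectors, exactly one logarithm remains.

*Theorem 3:* Let $K$ be a finite set of at least $3n$ equidistant points. The optimal stretch on $K$ lies between $\lfloor\log n\rfloor/30$ and $2H_n$.

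The upper bound in Theorem 3 is essentially known [12]. Our contribution is the lower bound.

Because Theorem 1 does not depend on the dimension, it applies to states and to whole subtrees.

*Corollary 1:*

(a) Let the states lie in a bounded set $K\subset\ell_1^m$, and let $f$ be $\Lambda$-Lipschitz in the list of states. The invariant transition (3) satisfies
$$\mathbb E\|f_\nu(A,\mathbf U)-f_\nu(B,\mathbf U)\|\le\Lambda D_n\,d(A,B).$$
If $f$ is uniformly within $\varepsilon$ of a permutation-invariant target, so is $f_\nu$, for every seed.

(b) For trees of outdegree at most $n$ and height at most $h$, with labels in a bounded set, there is a random map $\nu^{(h)}$ from unordered trees to their positional versions such that
$$\mathbb E\|\nu^{(h)}(T)-\nu^{(h)}(T')\|_1\le D_n^h\,d(T,T').$$

The choice between weight sharing and normalization also arises for other symmetries, such as the image translations mentioned in [1]. A variant of the rule covers finite groups.

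*Theorem 4:* Let a finite group $\Gamma$ act by isometries on a bounded set $K\subset\ell_p^m$, $1\le p\le2$. There is a random map $\kappa$, constant on orbits and with $\kappa(x)\in\Gamma x$, such that for all $x,y\in K$
$$\mathbb E\|\kappa(x)-\kappa(y)\|_p\le26\log(2|\Gamma|)\,\min_{g\in\Gamma}\|x-gy\|_p .$$
For $p=1$, there are arbitrarily large groups for which the order $\log|\Gamma|$ is necessary.

### C. Some Remarks

Theorems 1 and 2 quantify the comparison made in [1]. Averaging over all $n!$ orders preserves the Lipschitz constant of every $f$. A single, suitably randomized order loses a factor $O(\log^2n)$ in expectation. In high-dimensional $\ell_1$, every normalization incurs this loss when $f$ is the identity. The proof of Theorem 2 uses only uniform inputs and independent bit noise, so knowing the data distribution does not help in general.

The expectation in (1) concerns inputs chosen independently of the seed. By Markov's inequality, any such pair is stretched by at most $D/\eta$ with probability at least $1-\eta$. An adversary who knows the seed can still find a discontinuity, in agreement with [4].

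Corollary 1(a) removes the $n!$-fold replication of $f$, but it does not bound the size that $f$ itself needs for a given target. We have not optimized the running time of the rule or the length of its seed.

## V. Conclusion

With a random rule, the instability of normalization is only polylogarithmic in expectation. The optimal stretch is $\Theta(\log^2n)$ in $\ell_1^m$ for $m\ge400\log n$, and $\Theta(\log n)$ for large symbolic alphabets.

Three questions are not settled here. For the Euclidean norm in high dimension, our bounds are $\Omega(\log^{3/2}n)$ and $O(\log^2n)$. For a fixed dimension $m\ge2$, Theorem 1 applies but Theorem 2 does not. Finally, we do not claim that the dependence on the height in Corollary 1(b) is optimal.

## Appendix

### A. Proof of Theorem 1

We first take $p=1$ and prove three lemmas.

*Lemma 1:* Let $\mathcal T$ have $N$ tokens, and let $\tau\in\mathcal T$. Compare $\mathrm{tab}(\mathcal T)$ with the list obtained by appending $\tau$ to $\mathrm{tab}(\mathcal T\setminus\{\tau\})$. The expected number of positions $s<N$ at which they differ is $H_N-1$. Each token other than $\tau$ changes position with probability at most $H_N/N$.

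*Proof:* Fill the two tables in parallel. Before step $s<N$, the first has $N-s+1$ unused tokens, and the second has the same ones except for one extra token. The choices differ exactly when the extra token has the least priority for $s$. This has conditional probability $1/(N-s+1)$, and the token chosen by the second table then becomes the extra one. Summing over $s$ gives $H_N-1$.

The tokens other than $\tau$ that change position are those placed by the second table at these steps. By symmetry, each does so with probability $(H_N-1)/(N-1)\le H_N/N$. □

For $a\in A$, let $u_t(a,A)$ be the mean distance from $a$ to the points of $A$ in its cell at time $t$, including $a$ itself. Charging a cell by a mean distance, in place of its diameter, is an idea of [8].

*Lemma 2:* $\int_0^\infty\mathbb E\,u_t(a,A)\,dt\le\ln|A|$.

*Proof:* The part $C_t$ of $A$ in the cell of $a$ is a finite-state Markov jump process. A cut $\gamma$ removes a fraction $q_\gamma<1$ of $C_t$, and $\int q_\gamma\,d\mu(\gamma)=u_t(a,A)$. Hence $\ln|C_t|$ decreases at the mean rate
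$$\int-\ln(1-q_\gamma)\,d\mu(\gamma)\ge u_t(a,A).$$
Its total decrease is at most $\ln|A|$. □

*Lemma 3:* Let $a\in A$, $b\ne a$, and $\delta=\|a-b\|_1$. Let $J$ be the last level at which $a$ and $b$ share a cell, and put $Z(a,A)=\sum_{j\ge J}u_{t_j}(a,A)$. Then
$$\mathbb E\,Z(a,A)\le2\delta\log(2|A|).$$

*Proof:* We have $j\ge J$ exactly when $a$ and $b$ are separated by time $t_{j+1}$. Since $t_1\le2/m$ and $u_0\le m$, the term $j=0$ contributes at most $2\delta$.

For $j\ge1$, condition on $\xi$ and write $t=t_j$. The indicator of $j\ge J$ is at most $M_1+M_2$, where $M_1$ and $M_2$ count the cuts separating $a$ from $b$ that arrive in $(0,t]$ and $(t,2t]$, respectively. By independence,
$$\mathbb E[M_2\,u_t(a,A)]=t\delta\,\mathbb E\,u_t(a,A).$$

For $M_1$ we use the Mecke formula [18, Th. 4.1]: if $\Pi$ is a Poisson process of intensity $\lambda$ and $F\ge0$, then
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb E\,F(z,\Pi\cup\{z\})\,d\lambda(z).$$
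Let $A^\gamma$ be the part of $A$ on the same side of $\gamma$ as $a$. Adding $\gamma$ before time $t$ changes $u_t(a,A)$ into $u_t(a,A^\gamma)$. Therefore
$$\mathbb E[M_1\,u_t(a,A)]=t\int_{\gamma\text{ separates }a,b}\mathbb E\,u_t(a,A^\gamma)\,d\mu(\gamma).$$

For every $\phi\ge0$, a change of variable gives
$$\mathbb E_\xi\sum_{j\ge1}t_j\phi(t_j)=\frac1{\ln2}\int_{1/m}^\infty\phi(t)\,dt .$$
Apply Lemma 2 to $A$ and to each $A^\gamma$. The separating cuts have measure $\delta$, so the terms $j\ge1$ contribute at most $2\delta\log|A|$ in total. □

We now prove the theorem. Points can be moved one at a time along an optimal matching, so it suffices to consider $A=R+a$ and $B=R+b$ with $\delta=\|a-b\|_1>0$. Fix the cuts and $\xi$. Until (5), expectations are over the priorities only.

*Deleting a point.* Let $Q$ and $P$ be the cells of $a$ at levels $j$ and $j+1$. Define
$$c_j=|\nu_j(A_Q)-(\nu_j(R_Q),a)|,$$
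where the second list is $\nu_j(R_Q)$ with $a$ appended. Let $\mathcal T$ be the token set of $A_Q$. The token set of $R_Q$ is $\mathcal T\setminus\{\tau\}$, where $\tau=(P,|A_P|)$.

Let $y$ and $y'$ be the substitutions of step 3 for $A_Q$ and $R_Q$, and extend $y'$ by $y'(\tau)=a$. Then $y'$ enumerates $A_Q$, it is independent of the priorities of level $j$, and
$$\sum_{\sigma\in\mathcal T}\|y(\sigma)-y'(\sigma)\|_1=c_{j+1}.$$

After replacing $y$ with $y'$, it remains to compare the images under $y'$ of the two lists in Lemma 1. By the triangle inequality through $a$, their distance is at most $2\sum\|y'(\sigma)-a\|_1$, summed over the tokens that change position. The token $\tau$ contributes zero. Lemma 1 thus gives
$$\mathbb E\,c_j\le\mathbb E\,c_{j+1}+2H_n\,u_{t_j}(a,A). \tag{4}$$
For large $j$, the multiset $A_Q$ contains only copies of $a$, and $c_j=0$. Hence $\mathbb E\,c_J\le2H_nZ(a,A)$.

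*Moving a point.* At every level $j<J$, the inputs $A$ and $B$ produce the same token sets. Consequently, if $Q$ is the common cell of $a$ and $b$ at level $J$, then
$$|\nu(A)-\nu(B)|=|\nu_J(A_Q)-\nu_J(B_Q)|.$$
Passing through the lists $(\nu_J(R_Q),a)$ and $(\nu_J(R_Q),b)$ yields
$$\mathbb E|\nu(A)-\nu(B)|\le\delta+2H_n\big(Z(a,A)+Z(b,B)\big). \tag{5}$$
Now average over the cuts and $\xi$. By Lemma 3, the stretch is at most $1+8H_n\log(2n)\le D_n$.

For $1<p\le2$, the space $\ell_p^m$ embeds linearly into some $\ell_1^{m'}$ with distortion at most 2 [19], [20]. Ordering the points as their images are ordered gives stretch at most $2D_n$. □

### B. Proof of Theorem 2

The following lemma shows that any method of listing sets forces disjoint blocks of inputs to interact.

*Lemma 4:* Let $C,Y_1,\dots,Y_5$ be disjoint sets with $|C|=n-2r$ and $|Y_i|=r$. For each of the ten unordered pairs $\{i,j\}$, let $L_{ij}$ be any listing of $C\cup Y_i\cup Y_j$. Then at least $2r$ positions $s$ violate one or more of the 15 multiset equations
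$$\{L_{ik}(s),L_{jl}(s)\}=\{L_{il}(s),L_{jk}(s)\},\qquad i,j,k,l\text{ distinct}. \tag{6}$$

*Proof:* Suppose that $s$ satisfies all the equations, and drop $s$ from the notation. We claim that one item occupies this position in at least six listings.

If the ten entries are not all equal, two pairs with a common index have different entries, say $L_{13}=\alpha\ne\beta=L_{23}$. For $k=4,5$, the equation $\{L_{13},L_{2k}\}=\{L_{1k},L_{23}\}$ gives $L_{1k}=\alpha$ and $L_{2k}=\beta$. For distinct $k,l\in\{3,4,5\}$, it follows that $\{L_{12},L_{kl}\}=\{\alpha,\beta\}$. Hence $L_{34},L_{35},L_{45}$ all equal $\alpha$ or all equal $\beta$, and that item occurs six times.

An item of $Y_i$ appears in only four listings, so the item just found belongs to $C$. No item can occupy each of two positions in six of the ten listings. Thus at most $|C|=n-2r$ positions satisfy all the equations. □

Permutations of the blocks act transitively on the 15 equations. For exchangeable random blocks, listed by a normalization, each equation therefore fails at an expected number of at least $2r/15$ positions.

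Let $\nu$ have stretch $D$ on $K=\{-1,1\}^m$. Since $D\ge1$, we may assume that $n$ exceeds an absolute constant. We may also assume that $D\le\log^2n$, since otherwise there is nothing to prove.

Draw the seed, a uniform position $s$, and a uniform coordinate $l$. Let $F(x_1,\dots,x_n)\in\{-1,1\}$ be coordinate $l$ of entry $s$ of $\nu(\{x_1,\dots,x_n\})$. This random Boolean function of $nm$ bits is symmetric in $x_1,\dots,x_n$.

Index its Fourier coefficients by $S=(S_1,\dots,S_n)$, with $S_i\subseteq\{1,\dots,m\}$. By Parseval's identity, the numbers $\mathbb E\,\hat F(S)^2$ form a probability distribution. From now on, $S$ is a sample from it. Its components are exchangeable. For a set $V$ of indices, write $N_V=\sum_{i\in V}|S_i|$.

*Step 1: The stretch controls the spectrum.* Let $x$ be uniform, and obtain $x'$ by resampling each bit of $x_1$ independently with probability $\varepsilon\in(0,1]$. By Jensen's inequality, the expected matching distance is at most $2(\varepsilon m)^{1/p}$.

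Two points of $K$ that differ in $w$ bits are at distance $2w^{1/p}\ge2w\,m^{1/p-1}$. By (1), the expected number of output bits that change is therefore at most $Dm\varepsilon^{1/p}$. Also, $\Pr[F(x)\ne F(x')]=\frac12\mathbb E[1-(1-\varepsilon)^{|S_1|}]$. Hence
$$\mathbb E\big[1-(1-\varepsilon)^{|S_1|}\big]\le\frac{2D\varepsilon^{1/p}}n. \tag{7}$$
Taking $\varepsilon=1$ gives $\Pr[S_1\ne\emptyset]\le2D/n$.

*Step 2: Two blocks interact.* Let $V,W$ be disjoint sets of $r\le n/2$ indices. Draw the $n+3r\le3n$ points of $C,Y_1,\dots,Y_5$ independently and uniformly from $K$. Let $F_{ij}$ be the value of $F$ on the multiset $C+Y_i+Y_j$. Orthogonality of the characters gives
$$\mathbb E(F_{13}-F_{14}+F_{24}-F_{23})^2=4\Pr[N_V>0,\ N_W>0]. \tag{8}$$

Let $\mathcal E$ be the event that all inner products between two of the sampled points have absolute value at most $m/6$. By Hoeffding's inequality,
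$$\Pr[\mathcal E]\ge1-9n^2e^{-m/72}\ge\tfrac12 .$$
Given $\mathcal E$, the points are distinct and the blocks are still exchangeable. Moreover, the Gram matrix of at most four of the points has least eigenvalue at least $m-3m/6=m/2$.

Suppose that $\{L_{13}(s),L_{24}(s)\}\ne\{L_{14}(s),L_{23}(s)\}$. Then $L_{13}(s)-L_{14}(s)+L_{24}(s)-L_{23}(s)$ is an integer combination of at most four points, with at least two nonzero coefficients. On $\mathcal E$, its squared Euclidean norm is at least $m$. By Lemma 4, the left side of (8) is at least
$$\frac12\cdot\frac{2r}{15}\cdot\frac m{nm}=\frac r{15n}.$$
Thus
$$\Pr[N_V>0,\ N_W>0]\ge\frac r{60n}. \tag{9}$$

*Step 3: The interaction has high degree in both blocks.* We follow the method of Kahn, Kalai, and Linial [16]. The hypercontractive inequality [17, Ch. 9] implies that every real function $\psi$ on a discrete cube satisfies
$$\sum_{|T|\le k}\hat\psi(T)^2\le3^k\|\psi\|_{4/3}^2 .$$

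Fix $F$ and a uniformly random value of the inputs outside $V$. The restriction $\varphi$ is a symmetric Boolean function of $r$ strings. Let $\psi$ be $\varphi$ minus its average over one of these strings, and put $I=\|\psi\|_2^2$.

A random sign $\zeta$ with mean $z$ satisfies $\mathbb E|\zeta-z|=\mathbb E(\zeta-z)^2=1-z^2$. Hence $\|\psi\|_1=I$, and Hölder's inequality gives $\|\psi\|_{4/3}^2\le I^{3/2}$.

Let $\omega=\sum_{0<|T|\le k}\hat\varphi(T)^2$. Every nonconstant character involves at least one of the $r$ strings, so symmetry gives $\omega\le r3^kI^{3/2}$. Since also $\omega\le1$,
$$\omega\le\omega^{2/3}\le r^{2/3}\,9^{k/3}\,I .$$
Averaging over $F$ and the restriction gives $\mathbb E\,\omega=\Pr[0<N_V\le k]$ and $\mathbb E\,I=\Pr[S_1\ne\emptyset]$. Therefore
$$\Pr[0<N_V\le k]\le\frac rn\cdot2D\Big(\frac{9^k}r\Big)^{1/3}. \tag{10}$$

Choose $k=(\log n)/16$, so that $9^k\le n^{1/4}$. If $r\ge\sqrt n$, the right side of (10) is at most $(r/n)\cdot2n^{-1/12}\log^2n$, which is below $r/(240n)$ for large $n$. The same holds for $W$. Subtracting both bounds from (9), we obtain
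$$\Pr[N_V>k,\ N_W>k]\ge\frac r{120n}\qquad(\sqrt n\le r\le n/2). \tag{11}$$

*Step 4: Summing over block sizes.* Take $\varepsilon=1/k$, and define $g(r)=\mathbb E[1-(1-\varepsilon)^{N_V}]$ for $|V|=r$. Then
$$2g(r)-g(2r)=\mathbb E\big[(1-(1-\varepsilon)^{N_V})(1-(1-\varepsilon)^{N_W})\big]\ge0 .$$
On the event in (11), both factors are at least $1/2$. Hence
$$\frac{g(r)}r-\frac{g(2r)}{2r}\ge\frac1{960n}\qquad(\sqrt n\le r\le n/2).$$
Sum these differences over all powers of two $r\le n/2$. For large $n$, at least $(\log n)/4$ of them lie in the stated range, and the other differences are nonnegative. Thus $g(1)\ge(\log n)/(3840n)$. By (7),
$$D\ge\frac{k^{1/p}\log n}{7680}\ge c(\log n)^{1+1/p}. \qquad\square$$

### C. Proof of Theorem 3

Scale the distances in $K$ to 1. For the upper bound, represent a symbol $a$ of multiplicity $q$ by the tokens $(a,1),\dots,(a,q)$, and use a single table. Replacing a symbol deletes one token and inserts another. Applying Lemma 1 twice, the expected number of positions that change is at most $2(H_n-1)+1$.

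For the lower bound, fix the seed. Let $g(r)$ be the expected number of positions at which $\nu(A)$ and $\nu(B)$ differ, for a uniform pair of $n$-subsets of $K$ with $|A\setminus B|=r$. For $r\le n/2$, choose the disjoint sets of Lemma 4 uniformly in $K$. Let $v_{ij}$ be the one-hot encoding of the list $\nu(C\cup Y_i\cup Y_j)$.

We use the quadrilateral identity, as in Enflo's argument [15]. For the quadrilateral $v_{13},v_{14},v_{24},v_{23}$, the squared sides minus the squared diagonals sum to $\|v_{13}-v_{14}+v_{24}-v_{23}\|_2^2$. Each position that violates the corresponding equation (6) contributes at least 2 to this norm. Taking expectations,
$$8g(r)-4g(2r)\ge\frac{4r}{15},\qquad\text{i.e.,}\qquad\frac{g(r)}r-\frac{g(2r)}{2r}\ge\frac1{30}.$$
Summing over the powers of two $r\le n/2$ gives $g(1)\ge\lfloor\log n\rfloor/30$. This holds for every seed, while the average of $g(1)$ over the seed is at most the stretch. □

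### D. Proof of Corollary 1

The estimate in (a) follows from (1) and Theorem 1. An invariant target takes the same value on all listings of $A$, which gives the approximation claim.

For (b), let $\nu^{(0)}$ be the identity. To define $\nu^{(h)}$, apply $\nu^{(h-1)}$, with a common seed, to the $n$ subtrees of the root, including the empty ones. The resulting vectors lie in a bounded subset of a finite-dimensional $\ell_1$ space. Order them by Theorem 1, using an independent seed. If $\pi$ is optimal in (2), then
$$\mathbb E\|\nu^{(h)}(T)-\nu^{(h)}(T')\|_1\le\|\mathbf U-\mathbf U'\|_1+D_n\sum_i\mathbb E\|\nu^{(h-1)}(T_i)-\nu^{(h-1)}(T'_{\pi(i)})\|_1 .$$
The claim follows by induction. □

### E. Proof of Theorem 4

First let $p=1$. We select one point $\chi(A)=\chi_0(A)$ from a multiset $A$ of $N$ points. At level $j$, take the first token $(P,i)$ of the table and set $\chi_j(A)=\chi_{j+1}(A_P)$. Stop when all remaining points coincide. Given the partitions, $\chi_j(A)$ is uniform on $A$.

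Let $A=R+a$ and $B=R+b$, fix the partitions, and use the notation of Appendix A. Let $Q$ and $P$ be the cells of $a$ at levels $j$ and $j+1$. Put $N_j=|A_Q|$ and
$$e_j=N_j\,\mathbb E\|\chi_j(A_Q)-\chi_j(R_Q)\|_1,$$
with $e_j=0$ if $N_j=1$.

Suppose that $N_j\ge2$. With probability $1/N_j$, the deleted token comes first. The two selected points are then uniform on $A_P$ and $R_Q$, so their expected distances from $a$ are $u_{t_{j+1}}(a,A)$ and at most $2u_{t_j}(a,A)$. Otherwise both runs choose the same token. They can then differ only if that token belongs to $P$, an event of total probability $(N_{j+1}-1)/N_j$. Hence
$$e_j\le u_{t_{j+1}}(a,A)+2u_{t_j}(a,A)+e_{j+1}.$$
Since $e_j=0$ for large $j$, we get $e_J\le3Z(a,A)$.

The runs on $A$ and $B$ reach the last common cell of $a$ and $b$ together with probability $N_J/N$, and otherwise return the same point. If $N_J=1$, reaching this cell costs $\delta$. If $N_J\ge2$, compare both runs with the run on the part of $R$ in the cell. In either case,
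$$N\,\mathbb E\|\chi(A)-\chi(B)\|_1\le\delta+3Z(a,A)+3Z(b,B).$$
Average using Lemma 3, and move points one at a time. For arbitrary multisets of $N$ points, this gives
$$\mathbb E\|\chi(A)-\chi(B)\|_1\le13\log(2N)\,\frac{d(A,B)}N .$$
For $1<p\le2$, the embedding used in Appendix A costs a further factor 2.

Define $\kappa(x)$ by applying $\chi$ to the multiset $(gx)_{g\in\Gamma}$. The multisets associated with $x$ and $y$ are at matching distance at most $|\Gamma|\min_g\|x-gy\|_p$, which proves the upper bound.

Finally, $\|\kappa(x)-\kappa(y)\|_1$ is never smaller than the distance between the orbits. A map $\kappa$ with expected expansion at most $D$ thus embeds the orbit space into $L_1$ with distortion at most $D$. Khot and Naor [10] proved that there are subgroups $\Gamma\subseteq\mathbb F_2^m$, acting on the Hamming cube by translation, whose orbit spaces have $L_1$ distortion $\Omega(m)$. Since $m\ge\log|\Gamma|$, the last claim follows. □
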